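# Partial Recovery of Tree-Structured Ising Models with Noisy Samples: An Elementary Proof of the Impossibility Result

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of an Ising tree whose nodes are observed through independent bit flips of unknown, unequal probabilities. Tandon et al. (2021) used Fano's inequality to lower bound the number of samples needed to identify the equivalence class of the tree. We prove their theorem by a shorter argument that needs no information theory. For a suitable family of trees, the problem splits into independent binary tests, and one application of the Cauchy–Schwarz inequality bounds the error of each. The conclusion is also stronger: under weaker hypotheses, the error probability on $d$ nodes is at least $1-\exp(-d^{2/3}/12)$, instead of $1/2$. As a complement, we shorten the proof of their sufficient sample bound.

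## 1. Introduction

A graphical model records in a graph the conditional independence relations among a collection of random variables. When the graph is a tree and the samples are clean, the algorithm of Chow & Liu (1968) learns it efficiently. Unequal noise at the nodes changes the problem, because a leaf may become indistinguishable from its neighbor. Katiyar et al. (2020) showed that this is the only ambiguity for Ising trees, so the natural goal is to recover an equivalence class of trees.

Tandon et al. (2021) studied how many samples this *partial recovery* takes. Our main subject is their impossibility theorem (their Theorem 1), which applies to every estimator. Our contributions are as follows.

- First, we give a self-contained proof of that theorem in which the optimal success probability is bounded by a product over independent blocks. It uses neither Fano's inequality nor the KL-divergence.
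- Second, the same proof replaces an $\operatorname{atanh}$ factor by its argument, shows that the error probability tends to one, and gives the dependence on the target error probability.
- Finally, we derive both of their sufficiency results (their Theorem 3 and Proposition 1) from a single estimate, with a better constant.

### 1.1 Related Work

The closest earlier proofs are those of Bresler & Karzand (2020, Thm. 3.1) for clean samples and Tandon et al. (2021) for noisy ones. Both apply Fano's inequality. From the former we take the idea that a weak edge is hard to locate next to a strong one. From the latter we take the base model, a star with strong clean leaves and weak noisy leaves. Katiyar et al. (2022) give a lower bound of similar form for larger alphabets. Casanellas et al. (2021) describe the equivalence class in phylogenetic terms, a viewpoint that underlies our use of edge cuts.

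Our tools are classical. Families indexed by a hypercube go back to Assouad (1983), and product priors are standard in support recovery (e.g., Arias-Castro et al., 2013). The Cauchy–Schwarz step is Le Cam's inequality (see Tsybakov, 2009, Lemma 2.3), whose one-line proof we include. Fischer & Steel (2009) use related Hellinger bounds for a single four-leaf tree. Three-node blocks appear in the lower bounds of Bhattacharyya et al. (2021) for approximate learning, and of Gao et al. (2025), who use a KL-based testing bound for poly-forests. Our contribution is to arrange the noisy partial recovery problem so that the classical tools suffice.

## 2. Preliminaries and Problem Statement

Let $\mathcal T_d$ be the set of trees on $d\ge4$ labeled nodes. Logarithms are natural. The proofs are in the appendices.

### 2.1 System Model

A zero-field Ising model on a tree $\mathrm T=(\mathcal V,\mathcal E)$ is a distribution on $\{+1,-1\}^d$ of the form

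$$
P(\mathbf x)=\frac12\prod_{\{i,j\}\in\mathcal E}\frac{1+\rho_{i,j}x_ix_j}{2}. \tag{1}
$$

This is the usual exponential form, with interaction parameters $\operatorname{atanh}\rho_{i,j}$. A configuration corresponds bijectively to its value at one fixed node together with its edge products $x_ix_j$. Hence (1) says that this value is uniform, that the edge products have means $\rho_{i,j}$, and that all of these are independent.

We observe $Y_i=X_iN_i$, where the signs $N_i$ are independent of each other and of $\mathbf X$, and $\Pr(N_i=-1)=q_i$. A model is *admissible* if, for all edges and nodes,

$$
0<\rho_{\min}\le|\rho_{i,j}|\le\rho_{\max}<1,\qquad 0\le q_i\le q_{\max}<\tfrac12 .
$$

### 2.2 Equivalent Tree Structures

Choose a set of leaves of $\mathrm T$ with distinct neighbors, and exchange the label of each chosen leaf with that of its neighbor. The trees obtainable in this way, including $\mathrm T$ itself, form the equivalence class $[\mathrm T]$.

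### 2.3 Problem Statement

An estimator $\Psi$ maps $n$ independent noisy samples $\mathbf Y_1^n$ to a tree in $\mathcal T_d$. The minimax error probability is

$$
\mathcal M_n\triangleq\inf_\Psi\ \sup\ \mathbb P\big(\Psi(\mathbf Y_1^n)\notin[\mathrm T]\big),
$$

where the supremum runs over all $\mathrm T\in\mathcal T_d$ and all admissible models on $\mathrm T$. Section 3 gives a necessary number of samples for this error to be small, and Section 4 gives a sufficient number.

## 3. Impossibility Result

Define

$$
\rho_q\triangleq(1-2q_{\max})\rho_{\min},\qquad \varepsilon\triangleq(1-\rho_{\max})\rho_q^2,\qquad m\triangleq\Big\lfloor\frac{d-1}{2}\Big\rfloor .
$$

**Theorem 1 (Necessary Number of Samples).** *For all $d\ge4$ and $n\ge1$,*

$$
1-\mathcal M_n\ \le\ \Big(1-\tfrac14(1-\varepsilon)^n\Big)^m\ \le\ \exp\Big(-\frac m4\,e^{-4n\varepsilon/3}\Big). \tag{2}
$$

*In particular, if $d\ge27$ and*

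$$
n\le\frac{\log d}{4(1-\rho_{\max})\rho_q^2}, \tag{3}
$$

*then $\mathcal M_n\ge1-\exp(-d^{2/3}/12)>1/2$.*

Theorem 1 of Tandon et al. (2021) asserts that $\mathcal M_n\ge1/2$ when $d>32$ and

$$
n<\frac{\log d}{4(1-\rho_{\max})\,\rho_q\operatorname{atanh}(\rho_q)}. \tag{4}
$$

Since $\operatorname{atanh}(\rho_q)\ge\rho_q$, condition (4) implies (3). Their theorem therefore follows with its stated constants. So does their rate $\Omega\big(\log d/[(1-\rho_{\max})(1-2q_{\max})^2\rho_{\min}^2]\big)$, uniformly in the parameters.

The proof, in App. A, attaches $m$ two-node blocks to a noiseless center $c$. Each block takes one of two shapes:

```
   s_j = 0:   b_j --- c === a_j          ===  correlation rho_max
   s_j = 1:   c === a_j --- b_j          ---  correlation rho_min
```

The equivalence class determines the shape of every block, so a successful estimator must get all $m$ shapes right. After each observation is multiplied by that of the center, the blocks are independent. Each is misjudged with probability at least $\frac14(1-\varepsilon)^n$, which gives (2).

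For comparison, Tandon et al. (2021) perturb a reference tree one edge at a time. They observe that the noisy laws are again Ising models, and then quote four results: the conversion from correlations to interaction parameters, correlation decay, a formula for the symmetrized KL-divergence of Ising models, and Fano's inequality. Letting all blocks vary at once removes each of these steps. The only model-specific computation left is a sum of four terms.

The bound also quantifies the cost of high confidence. If $\mathcal M_n\le\tau\le1/2$, then $e^{-2\tau}\le1-\mathcal M_n$, and (2) gives

$$
n\ge\frac{3}{4\varepsilon}\log\frac{m}{8\tau}. \tag{5}
$$

## 4. Sufficiency Result for the Algorithm of Katiyar et al. and for SGA

This section is independent of Section 3. Let $\tilde\rho_{i,j}\triangleq\mathbb E[Y_iY_j]$, let $\hat\rho_{i,j}$ be its empirical version, and set

$$
\alpha\triangleq\frac{1+\rho_{\max}^2}{2},\qquad t_1\triangleq(1-2q_{\max})^2\rho_{\min}^4,\qquad t_2\triangleq t_1\min\Big\{1,\frac{1-2q_{\max}}{\rho_{\max}}\Big\}.
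$$

Consider four nodes, relabeled $1,2,3,4$. We call $\{1,k\}$ a *pair* if deleting some edge separates it from the other two nodes. If there is no pair, the four nodes form a *star*. Put

$$
\hat A_2\triangleq\hat\rho_{1,2}\hat\rho_{3,4},\qquad \hat A_3\triangleq\hat\rho_{1,3}\hat\rho_{2,4},\qquad \hat A_4\triangleq\hat\rho_{1,4}\hat\rho_{2,3}.
$$

For $k\in\{2,3,4\}$, let $i<j$ be the other two indices in this set. Two classification rules have been proposed.

- **IS_NON_STAR** (Katiyar et al., 2020) returns the pair $\{1,k\}$ for the first $k$ with $\hat A_i/\hat A_k<\alpha$ and $\hat A_i/\hat A_j>\alpha$.
- **Symmetrized Geometric Averaging (SGA)** (Tandon et al., 2021) returns the pair $\{1,k\}$ minimizing $v_k\triangleq|\hat A_i\hat A_j|^{1/2}/|\hat A_k|$, provided that the minimum is below $\alpha$.

Either rule declares a star if it returns no pair.

The sufficiency results concern the algorithm of Katiyar et al. (2020), which assembles a tree from such classifications. Like Tandon et al. (2021), we quote its combinatorial guarantee and do not reprove it.

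> **Assembly guarantee (Katiyar et al., 2020).** The algorithm returns a tree in $[\mathrm T]$ if (a) $|\tilde\rho_{i,j}|\ge t_\ell$ implies $|\hat\rho_{i,j}|\ge t_\ell/2$ for $\ell=1,2$, and (b) every set of four nodes whose six empirical correlations have modulus at least $t_2/2$ is classified correctly.

**Theorem 2 (Sufficient Number of Samples).** *With either rule, the algorithm returns a tree in $[\mathrm T]$ with probability at least $1-\tau$ whenever*

$$
n\ge\frac{2}{\delta^2}\log\frac{d^2}{\tau},\qquad\text{where}\quad\delta\triangleq\frac{t_2(1-\alpha)}{8}.
$$

Theorem 3 and Proposition 1 of Tandon et al. (2021) have $20$ in place of $8$, so both follow. The proof, in App. B, rests on one observation: every true ratio is either at most $\alpha^2$ or at least $1$, and sampling changes it by a factor strictly between $\alpha$ and $1/\alpha$. This handles both rules and all configurations together.

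## 5. Discussion and Future Work

In our proof, the factor $\log d$ is the cost of passing about $d/2$ independent tests simultaneously. For fixed $(\rho_{\min},\rho_{\max},q_{\max})$ and small $\tau$, the bound (5) and Theorem 2 show that the sample complexity has order $\log(d/\tau)$. The two bounds still differ in their dependence on those three parameters. Our blocks carry noise at only one node, and applying the same factorization to larger, fully noisy blocks may narrow this gap.

## A. Proof of Theorem 1

**The trees.** Name the nodes $c,a_1,b_1,\dots,a_m,b_m$, with one spare node if $d$ is even. For $s\in\{0,1\}^m$, define $\mathrm T_s$ as follows. Join every $a_j$, and the spare node, to $c$ with correlation $\rho_{\max}$. Join $b_j$ with correlation $\rho_{\min}$ to $c$ if $s_j=0$, and to $a_j$ if $s_j=1$. Give each $b_j$ flip probability $q_{\max}$ and leave the other nodes noiseless. These models are admissible.

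If deleting an edge leaves at least two nodes on each side, then every leaf is on the same side as its neighbor. Exchanging leaves with their neighbors therefore preserves the collection of such cuts. In $\mathrm T_s$, the set $\{a_j,b_j\}$ is one side of such a cut exactly when $s_j=1$. Hence the classes $[\mathrm T_s]$ are pairwise disjoint.

**Factorization.** In each sample, keep $Y_c$ and multiply every other coordinate by $Y_c$. This map is a bijection, so we may regard $\Psi$ as a function of the transformed data.

Let $U_j=X_cX_{a_j}$, and let $W_j$ be $N_{b_j}$ times the edge product on the edge at $b_j$. By (1), these signs are all independent, with means $\rho_{\max}$ and $\rho_q$ respectively. The transformed coordinates at $(a_j,b_j)$ equal $(U_j,W_j)$ if $s_j=0$, and $(U_j,U_jW_j)$ if $s_j=1$. Their laws in the two cases are

$$
f_0(u,v)=\frac{(1+\rho_{\max}u)(1+\rho_qv)}{4},\qquad f_1(u,v)=\frac{(1+\rho_{\max}u)(1+\rho_quv)}{4}.
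$$

Let $z_j$ collect the $n$ transformed samples of block $j$, and let $z_0$ collect those of $c$ and the spare node. With $F_i\triangleq f_i^{\otimes n}$, the data have law $G(z_0)\prod_{j=1}^mF_{s_j}(z_j)$, where $G$ does not depend on $s$.

Put $\omega\triangleq\sum_z\min\{F_0(z),F_1(z)\}$, so that $\sum_z\max\{F_0(z),F_1(z)\}=2-\omega$. By disjointness, each output of $\Psi$ is correct for at most one $s$. Therefore

$$
\frac1{2^m}\sum_s\mathbb P_s\big(\Psi\in[\mathrm T_s]\big)\ \le\ \frac1{2^m}\sum_{z_0,\dots,z_m}G(z_0)\prod_{j=1}^m\max\{F_0(z_j),F_1(z_j)\}\ =\ \Big(1-\frac\omega2\Big)^m. \tag{6}
$$

**One block.** Separating the terms with $u=+1$ from those with $u=-1$, and using $\sqrt x\ge x$ on $[0,1]$, we get

$$
\sum_{u,v}\sqrt{f_0f_1}=\frac{1+\rho_{\max}}2+\frac{1-\rho_{\max}}2\sqrt{1-\rho_q^2}\ \ge\ 1-\frac\varepsilon2 .
$$

The sum $\sum_z\sqrt{F_0F_1}$ is the $n$th power of this sum. Since $F_0F_1=\min\{F_0,F_1\}\max\{F_0,F_1\}$, the Cauchy–Schwarz inequality gives

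$$
(1-\varepsilon)^n\le\Big(1-\frac\varepsilon2\Big)^{2n}\le\Big(\sum_z\sqrt{F_0F_1}\Big)^2\le\omega(2-\omega)\le2\omega. \tag{7}
$$

The worst-case success probability of $\Psi$ is at most the average in (6). Thus (6) and (7) prove the first inequality in (2).

**The constants.** We have $\varepsilon\le(1-\rho_{\max})\rho_{\max}\le1/4$, so $1-\varepsilon\ge e^{-\varepsilon/(1-\varepsilon)}\ge e^{-4\varepsilon/3}$. Together with $1-x\le e^{-x}$, this proves the second inequality in (2).

Finally, (3) gives $e^{-4n\varepsilon/3}\ge d^{-1/3}$, and $d\ge27$ gives $m\ge(d-2)/2\ge d/3$. Hence

$$
1-\mathcal M_n\le\exp\big(-d^{2/3}/12\big)\le e^{-3/4}<\tfrac12 .\qquad\blacksquare
$$

## B. Proof of Theorem 2

By Hoeffding's inequality and a union bound, $|\hat\rho_{i,j}-\tilde\rho_{i,j}|<\delta$ for all $i\ne j$, except with probability at most $d^2e^{-n\delta^2/2}\le\tau$. We work on this event. Condition (a) holds because $\delta<t_2/2\le t_1/2$.

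For condition (b), fix four nodes as in that condition, and define $A_k$ like $\hat A_k$ with $\tilde\rho$ in place of $\hat\rho$. By (1), $\tilde\rho_{i,j}$ equals $(1-2q_i)(1-2q_j)$ times the product of the correlations along the path from $i$ to $j$.

The noise factors contribute equally to $A_2,A_3,A_4$, and so does any edge separating one of the four nodes from the other three. An edge $e$ separating $\{1,k\}$ from the other two nodes contributes $1$ to $A_k$ and $\rho_e^2$ to the other two products. Such edges exist for at most one $k$: the two paths defining $A_k$ are then disjoint, whereas an edge inducing another pairing would lie on both. As $\rho_{\max}\le\alpha$, for $i\ne k$ we obtain

$$
0<A_i/A_k\le\alpha^2\ \text{ if }\{1,k\}\text{ is a pair},\qquad A_i/A_k\ge1\ \text{ otherwise}.
$$

Let $\beta\triangleq2\delta/t_2=(1-\alpha)/4$. Each of the six correlations satisfies $|\tilde\rho/\hat\rho-1|<\beta$, so both $\tilde\rho/\hat\rho$ and its reciprocal exceed $1-\beta$. The ratio $A_i/A_k$ involves four correlations, and $(1-\beta)^4\ge1-4\beta=\alpha$. Hence $\hat A_i/\hat A_k$ differs from $A_i/A_k$ by a factor strictly between $\alpha$ and $1/\alpha$, and

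$$
0<\hat A_i/\hat A_k<\alpha\ \text{ if }\{1,k\}\text{ is a pair},\qquad \hat A_i/\hat A_k>\alpha\ \text{ otherwise}.
$$

It follows that the two conditions of IS_NON_STAR both hold for $k$ exactly when $\{1,k\}$ is a pair. The SGA statistic $v_k$ is the geometric mean of the two ratios with denominator $\hat A_k$, so $v_k<\alpha$ in exactly the same case. Both rules therefore satisfy (b), and the assembly guarantee completes the proof. $\blacksquare$
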